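# Compatible Transition Models for Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic with $d$ parameters, fitted by least squares, gives the exact gradient of a $d$-parameter policy in every environment. Gradient-Aware Model-based Policy Search (GAMPS) replaces the critic with a transition model fitted by weighted likelihood. We ask how large a model class must be to enjoy the same guarantee. For $S$ states, we exhibit a log-linear class with $(S+d)(S-1)$ parameters that does so under on-policy weights. We then prove that, over all tame losses on single transitions, the smallest possible number of parameters is exactly
$$\binom{S-1}{2}+d(S-1).$$
The lower bound holds even if the reward is known and exactness is required only on an open set of environments. Almost the same bound holds under the weights of GAMPS. On a family of episodic problems, those weights multiply the necessary size by the number of actions and force an essentially tabular model.

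## 1 Introduction

Decision-aware model learning starts from the observation that a model can be wrong about the environment and still right about what the agent should do. GAMPS (D'Oro et al. 2020) applies this idea to policy search. It fits a small model class by a likelihood whose weights depend on the policy's scores, and uses the result as a critic. In its gridworld experiment, a model that predicts transitions and values poorly recovers the direction of the policy gradient. Its general guarantee, however, contains an approximation error that vanishes only when the class fits the weighted dynamics.

For critics, this term can be removed. The compatible function approximation theorem (Sutton et al. 2000; Konda and Tsitsiklis 2003) states that regressing returns on the $d$ coordinates of the score gives the exact gradient, however badly the value function is approximated. It is natural to ask for the model-based counterpart. *Is there a small model class whose fit gives the exact gradient in every environment, and do gradient-aware weights help to make it small?*

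In this paper, we answer both questions for finite MDPs. After fixing notation (Section 2), we define compatible learners and give a compatible log-linear class (Section 3). Next, we show that a loss based on the polar decomposition saves about half of the state-to-state transition matrix (Section 4). Our main theorem states that no loss saves more, and that gradient-aware weights can save at most lower-order terms (Section 5). After reviewing related work (Section 6), we study two families of examples (Section 7). In the first, gradient-aware weights increase the necessary size by a factor equal to the number of actions. In the second, small learners suffer a constant bias. All proofs are in Appendix A.

## 2 Preliminaries

We consider MDPs with $S\ge2$ states, $A$ actions, discount $\gamma\in(0,1)$, a positive initial distribution $\mu$ and a known reward $r(s,a)$. An *environment* is a transition kernel $p$ with positive entries. We fix a positive differentiable policy $\pi=\pi_\theta$ with score $\psi(s,a)=\nabla_\theta\log\pi(a|s)\in\mathbb R^d$, where $d\geq1$.

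We make two assumptions that exclude only trivialities. First, the coordinates of $\psi$ are linearly independent; otherwise, replace $d$ by their rank. Second, $s\mapsto\sum_a\pi(a|s)r(s,a)$ is not constant; otherwise, every model gives the exact gradient.

View $p$ as an $SA\times S$ matrix, and let $\Pi$ be the $S\times SA$ matrix that averages over $a\sim\pi(\cdot|s)$. The value functions and the discounted state-action distribution are the unique solutions of
$$Q^p=r+\gamma pV^p,\qquad V^p=\Pi Q^p,\qquad \delta^\top=(1-\gamma)\mu^\top\Pi+\gamma\,\delta^\top p\,\Pi. \tag{1}$$
Let $\Psi$ be the $d\times SA$ matrix with columns $\delta(s,a)\psi(s,a)/(1-\gamma)$. The policy gradient and the *Model-Value-based Gradient* (MVG) of a model $\widehat p$ are
$$\nabla J=\Psi Q^p,\qquad \nabla^{\rm MVG}J=\Psi Q^{\widehat p}.$$
Both use the distribution $\delta$ of the true environment.

GAMPS weights transitions by the distribution $\eta$ defined by
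$$\eta^\top=(1-\gamma)\nu^\top+\gamma\,\eta^\top p\,\Pi,\qquad \nu(s,a)\propto\delta(s,a)\|\psi(s,a)\|_q, \tag{2}$$
for some $q\in[1,\infty]$. We also consider the on-policy weights $\delta$ and the discounted distribution $\delta^b$ of a positive behavioral policy. All objectives are taken in the limit of infinite data.

Counting parameters is meaningful only under some regularity. We call a set or function *tame* if it is definable in a fixed o-minimal structure containing the exponential (Wilkie 1996). This covers everything built from finitely many arithmetic operations, comparisons, exponentials and logarithms, including neural networks with ReLU, tanh or softmax units. We use the following facts (van den Dries and Miller 1996).

- Tameness is preserved by first-order definitions, in particular by minimization.
- For every $N$, a tame function on a ball is $C^N$ on some smaller ball.
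- Tame maps do not increase dimension.
- A tame set with empty interior has measure zero.

## 3 Compatible Models

Our lower bounds do not depend on the use of a likelihood, so we define compatibility for a wider family of methods.

**Definition 3.1.** A *one-step learner* consists of a weighting $w\in\{\delta,\eta,\delta^b\}$, a tame parameter set $\Lambda$, a tame real-valued loss $\ell_\lambda(s,a,s')$ and a readout $\Gamma(\lambda,\delta)\in\mathbb R^d$. The last three may be designed using $\pi,r,\mu,\gamma$, but not $p$. The *size* of the learner is $\dim\Lambda$. The learner is *exact at $p$* if
$$L(p,\lambda)=\mathbb E_{(s,a)\sim w,\ s'\sim p(\cdot|s,a)}\big[\ell_\lambda(s,a,s')\big]$$
attains its minimum over $\Lambda$ and every minimizer satisfies $\Gamma(\lambda,\delta)=\nabla J$. It is *compatible* if it is exact at every environment, and *locally compatible* if it is exact on a nonempty open set of environments.

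In a *model learner*, $\lambda$ indexes a kernel $\widehat p_\lambda$ and the readout is its MVG. GAMPS is the model learner with $w=\eta$ and $\ell_\lambda=-\log\widehat p_\lambda$. The definition also allows squared losses, value-aware losses on sampled next states, regularizers, constraints and auxiliary parameters.

Nontrivial compatible model classes exist.

**Proposition 3.2.** *Maximum likelihood with weights $\delta$ over the class*
$$\widehat p(s'|s,a)\ \propto\ \exp\big(u(s,s')+\psi(s,a)^\top v(s')\big),\qquad u(s,s')\in\mathbb R,\quad v(s')\in\mathbb R^d, \tag{3}$$
*is a compatible model learner of size $(S+d)(S-1)$, for every reward.*

Like the compatible critic, this class sees the action only through its score, and its size does not depend on $A$. Unlike the critic, it contains a full state-to-state table.

Such a table is not needed to *represent* the gradient. Nor is it needed to *compute* the gradient from single transitions, because the temporal-difference equations
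$$\mathbb E_{\delta,p}\big[\mathbf 1\{s=\cdot\}\big(r+\gamma V(s')-V(s)\big)\big]=0,\qquad (1-\gamma)\nabla J=\mathbb E_{\delta,p}\big[\psi\,(r+\gamma V(s'))\big] \tag{4}$$
have only $S+d$ unknowns. The question is whether minimizing a loss can be equally economical.

## 4 A Smallest Compatible Learner

Throughout the paper, let
$$\kappa(n,d)=\binom n2+nd,$$
which is the dimension of the manifold of $(n+d)\times n$ matrices with orthonormal columns. In this section, $n=S-1$.

### 4.1 Learning an orthonormal frame

Let $\varphi_0(s)\in\mathbb R^n$ collect the indicators of all states but one, and put $\varphi(s,a)=(\varphi_0(s),\psi(s,a))$. Let the coordinates of $\chi(s)\in\mathbb R^n$ form a basis of the functions with zero mean under $\mu$. The parameter is a matrix $O\in\mathbb R^{(n+d)\times n}$ with $O^\top O=I$, and the loss is
$$\ell_O(s,a,s')=-\varphi(s,a)^\top O\,\big(\chi(s)-\gamma\chi(s')\big). \tag{5}$$

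### 4.2 Recovering the policy gradient

The minimizer is the orthonormal polar factor of a moment matrix. Taking this factor discards a symmetric matrix but keeps the column space, and the column space determines the gradient. Write $O_1$ for the first $n$ rows of $O$ and $O_2$ for the last $d$.

**Theorem 4.1.** *With weights $\delta$, the loss (5) has a unique minimizer $O$ in every environment. Its block $O_1$ is invertible, and for every reward*
$$\nabla J=\frac1{1-\gamma}\operatorname{Cov}_\delta\big(\psi-O_2O_1^{-1}\varphi_0,\ r\big).$$
*Hence there is a compatible one-step learner of size $\kappa(S-1,d)$. With $S-1$ additional parameters, it can be made a model learner.*

## 5 Theoretical Analysis

We now present the main result, which shows that Theorem 4.1 cannot be improved by even one parameter.

**Theorem 5.1.** *Consider a locally compatible one-step learner of size $k$.*

1. *If $w=\delta$, then $k\ge\kappa(S-1,d)$.*
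2. *If $w=\eta$, or if $w=\delta^b$ and $d\ge2$, then $k\ge\kappa(S-2,d)$.*

*Proof sketch.* Restrict attention to environments that share $\delta$ and $w$. There the objective is affine in $p$, so the fit is generically constant on affine pieces of codimension at most $k$. Along a line $p+tE$ in such a piece, the Hessian of the objective has the form $H_0+tH_1$, with $H_0$ positive definite and $H_1$ symmetric. It is singular only for real $t$. Consequently, the derivatives of anything computed from the fit can have only real poles in $t$.

The policy gradient involves the resolvent of the transition matrix, which has nonreal poles in directions that act as rotations. The fit must therefore respond to all skew-symmetric directions, and this costs $\binom{S-1}{2}$ parameters. The behavior as $t\to\infty$ accounts for the remaining $d(S-1)$. ∎

The theorem holds for every policy and reward satisfying the assumptions of Section 2. Since exactness on any open set already implies the bound, smaller learners fail generically.

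**Corollary 5.2.** *If GAMPS uses a tame model class of dimension less than $\kappa(S-2,d)$, then the environments at which it is exact form a set of measure zero.*

Thus, for a policy with a single parameter, a compatible critic needs one parameter and the equations (4) need $S+1$ unknowns. Minimizing a one-step loss needs about $S^2/2$.

## 6 Related Works

**Compatible critics.** Besides the original theorem (Sutton et al. 2000; Konda and Tsitsiklis 2003), the closest result is that of Wen et al. (2021), who express the bias of an arbitrary critic through the derivative of $\delta$. The linear system behind Theorem 4.1 is a discounted form of the recursion of Morimura et al. (2010). That a polar factor maximizes a trace is the classical Procrustes theorem (Schönemann 1966).

**Decision-aware model learning.** Value-aware losses were introduced by Farahmand, Barreto, and Nikovski (2017). Abachi, Ghavamzadeh, and Farahmand (2020) match policy gradients directly, and Dann, Mansour, and Mohri (2026) learn a model through a zero-sum game. These last two objectives are not expectations of a fixed one-step loss, and Theorem 5.1 gives a reason for such departures. Grimm et al. (2020) give a class in which maximum likelihood misses a value-equivalent model. Our bounds apply to all tame classes and losses at once.

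**What a loss can identify.** Temporal-difference learning is not in general a gradient method (Barnard 1993), although it is one for reversible chains (Ollivier 2018). Such statements concern a particular parameterization and leave open the use of auxiliary parameters. The least number of parameters through which a loss can determine a statistic is known as its elicitation complexity (Lambert, Pennock, and Shoham 2008; Frongillo and Kash 2021). The standard lower-bound method measures the dimension of convex level sets. Because of (4), that method cannot give more than $S+d$ here.

Symmetry of the Hessian is used by Osband (1985) and Fissler and Ziegel (2016) to characterize scoring functions. Lemma A.2 adapts the classical fact that focal points along a normal line are governed by a symmetric operator (Milnor 1963, §6). We are not aware of an earlier comparison of these points with the poles of a resolvent, or of an earlier determination of the size of compatible models.

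## 7 Examples

The examples are episodic. They start in a state $o$ and end in one of two absorbing states, $\top$ and $\bot$. The reward is 1 in $\top$ and 0 elsewhere. The possible successors of each state are known, and environments are positive on them. The policy has one parameter.

### 7.1 The cost of gradient-aware weights

Theorem 5.1 shows that the weights $\eta$ cannot help much. We now show that they can do considerable harm.

Consider the layered problem
$$o\ \to\ \mathcal S_1\ \to\ \mathcal S_2\ \to\ \{\top,\bot\},\qquad |\mathcal S_1|=|\mathcal S_2|=n\ge3.$$
In $o$ and in $\mathcal S_1$, the agent chooses among $A\ge3$ actions with probabilities $\pi_a\propto e^{\theta\phi_a}$. The other states offer no choice. Assume that the magnitudes $|\psi_a|$ of the scores are distinct and nonzero, as they are for generic $\phi$.

**Theorem 7.1.** *Let $k_w$ be the least size of a locally compatible model learner with weights $w$ for this problem. Then*
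$$(n-1)^2\le k_\delta\le n^2+3n-3,\qquad\qquad k_\eta\ge(nA-1)(n-1).$$
*The upper bound is achieved in every environment by maximum likelihood over the class (3).*

The tabular model of the transitions from $\mathcal S_1$ to $\mathcal S_2$ has $nA(n-1)$ parameters. Gradient-aware weights therefore require almost all of them, and $k_\eta/k_\delta\to A$ as $n\to\infty$.

The reason is that the ratio $\eta/\delta$ at $(s,a)$ is proportional to $|\psi_a|$ plus an environment-dependent term. Undoing this ratio for every value of that term requires the learner to distinguish all actions.

### 7.2 Approximate compatibility

Theorem 5.1 concerns exact gradients. If the fit is stable, a size independent of $S$ is impossible even when a small constant bias is tolerated.

In $o$, let the actions $a=\pm1$ be equally likely, with $\psi=a$. There are $2n$ intermediate states $(j,\sigma)$, with $j\le n$ and $\sigma=\pm1$, which offer no choice. For $x\in[-1,1]^n$, define
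$$p_x\big((j,\sigma)\,\big|\,o,a\big)=\frac{1+a\sigma x_j/2}{2n},\qquad p_x\big(\top\,\big|\,(j,\sigma)\big)=\frac{1+\sigma x_j/2}{2}.$$

**Proposition 7.2.** *Suppose that a one-step learner has $w\in\{\delta,\eta\}$, $\Lambda\subseteq\mathbb R^k$, and a unique minimizer that depends continuously on $x$. Then, for some $x$, its gradient error is at least*
$$\frac{\gamma^2}{16(1-\gamma)}\Big(1-\frac kn\Big).$$

## 8 Discussion and Conclusions

Compatible function approximation has a model-based counterpart, but its size is quadratic in the number of states. The cost comes from minimizing a loss on single transitions. The compatible critic avoids it by regressing on whole returns, and temporal-difference learning avoids it by solving equations whose Jacobian is not symmetric. Gradient-aware reweighting does not avoid it and can increase it.

Two questions remain open. If the loss must be a likelihood, the optimal on-policy size for general MDPs lies between $\kappa(S-1,d)$ and $(S+d)(S-1)$, a gap of up to about a factor of two. For a small nonzero bias, we have only the linear lower bound of Proposition 7.2, and we do not claim that the quadratic bound persists.

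## References

- Abachi, R.; Ghavamzadeh, M.; and Farahmand, A.-m. 2020. Policy-aware model learning for policy gradient methods. arXiv:2003.00030.
- Barnard, E. 1993. Temporal-difference methods and Markov models. *IEEE Trans. Systems, Man, and Cybernetics* 23.
- Dann, C.; Mansour, Y.; and Mohri, M. 2026. Theoretical foundations and effective algorithms for policy-aware simulator learning. arXiv:2605.29032.
- D'Oro, P.; Metelli, A. M.; Tirinzoni, A.; Papini, M.; and Restelli, M. 2020. Gradient-aware model-based policy search. *AAAI*.
- Farahmand, A.-m.; Barreto, A.; and Nikovski, D. 2017. Value-aware loss function for model-based reinforcement learning. *AISTATS*.
- Fissler, T., and Ziegel, J. 2016. Higher order elicitability and Osband's principle. *Annals of Statistics* 44.
- Frongillo, R., and Kash, I. 2021. Elicitation complexity of statistical properties. *Biometrika* 108.
- Grimm, C.; Barreto, A.; Singh, S.; and Silver, D. 2020. The value equivalence principle for model-based reinforcement learning. *NeurIPS*.
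- Konda, V., and Tsitsiklis, J. 2003. On actor-critic algorithms. *SIAM J. Control and Optimization* 42.
- Lambert, N.; Pennock, D.; and Shoham, Y. 2008. Eliciting properties of probability distributions. *ACM EC*.
- Matoušek, J. 2003. *Using the Borsuk–Ulam Theorem*. Springer.
- Milnor, J. 1963. *Morse Theory*. Princeton University Press.
- Morimura, T.; Uchibe, E.; Yoshimoto, J.; Peters, J.; and Doya, K. 2010. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation* 22.
- Ollivier, Y. 2018. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- Osband, K. 1985. *Providing Incentives for Better Cost Forecasting*. PhD thesis, UC Berkeley.
- Schönemann, P. 1966. A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31.
- Sutton, R.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. *NIPS*.
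- van den Dries, L., and Miller, C. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Wen, J.; Kumar, S.; Gummadi, R.; and Schuurmans, D. 2021. Characterizing the gap between actor-critic and policy gradient. *ICML*.
- Wilkie, A. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

## A Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of Proposition 3.2.** We may set $u(s,s_0)=0$ and $v(s_0)=0$ for one reference state $s_0$, which leaves $(S+d)(S-1)$ parameters. The class is a linear subspace of the space of logits normalized in this way. Every transition has positive weight, so the negative log-likelihood is coercive on that space and attains its minimum.

At a minimizer $\widehat p$, the derivatives in $u$ and $v$ vanish. These two conditions read
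$$\Pi(p-\widehat p)=0,\qquad \Psi(p-\widehat p)=0.$$
The first gives $V^{\widehat p}=V^p$. The second then gives $\Psi(Q^p-Q^{\widehat p})=\gamma\Psi(p-\widehat p)V^p=0$. The same proof applies when each state has a known set of successors and (3) is restricted to it. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** The expected loss is $-\operatorname{tr}(O^\top M)$, where
$$M=\begin{pmatrix}M_1\\M_2\end{pmatrix}=\mathbb E_{\delta,p}\big[\varphi(s,a)\,(\chi(s)-\gamma\chi(s'))^\top\big].$$
Let $\bar\delta$ be the state marginal of $\delta$, and put $D=\operatorname{diag}(\bar\delta)$ and $P=\Pi p$.

We first check that $M_1$ is invertible. Suppose that $\beta^\top M_1=0$, and let $f=\beta^\top\varphi_0$. Then $f^\top D(I-\gamma P)$ annihilates every function with zero mean under $\mu$, so it is a multiple of $\mu^\top$. Since $\bar\delta^\top(I-\gamma P)=(1-\gamma)\mu^\top$, the function $f$ is constant. It vanishes at the omitted state, so $\beta=0$.

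Thus $M$ has rank $n$. Write its singular value decomposition as $\sum_{i\le n}\sigma_iu_iv_i^\top$, with all $\sigma_i>0$. The trace $\operatorname{tr}(O^\top M)=\sum_i\sigma_i\langle Ov_i,u_i\rangle$ is maximal exactly when $Ov_i=u_i$ for all $i$. Hence $O=M(M^\top M)^{-1/2}$, the block $O_1$ is invertible, and $O_2O_1^{-1}=M_2M_1^{-1}$.

For every $\theta$, equation (1) gives
$$\mathbb E_{\delta,p}[\chi(s)-\gamma\chi(s')]=(1-\gamma)\mathbb E_\mu[\chi]=0. \tag{6}$$
Write $\nabla_\theta\log\bar\delta(s)=c+B\varphi_0(s)$, so that $\nabla_\theta\log\delta=c+B\varphi_0+\psi$. Differentiate (6), and use (6) again to remove $c$. This gives $BM_1+M_2=0$, that is, $B=-O_2O_1^{-1}$. The formula follows because $J=\mathbb E_\delta[r]/(1-\gamma)$ and $\mathbb E_\delta[\nabla_\theta\log\delta]=0$.

To obtain a model learner, add a parameter $\beta\in\mathbb R^n$ with loss $\|\beta-\varphi_0(s)\|^2$. The minimizer $(O,\beta)$ determines $\delta$, and therefore also $\nabla J$. To each pair $(O,\beta)$ that occurs as a minimizer, assign an environment $\widehat p$ in which it occurs. Assign arbitrary models to the other pairs. The fitted model then has the same $\delta$ and the same gradient as $p$, so its MVG is exact. ∎

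### A.3 Proofs of Section 5

We start with two lemmas on objectives that are affine in the data.

**Lemma A.1.** *Let $L(x,\lambda)=\langle x,a(\lambda)\rangle+b(\lambda)$ be tame, with $\dim\Lambda=k$. Suppose that $F(x)=\min_\lambda L(x,\lambda)$ is attained on an open ball. Then $F$ is concave. For each $N\ge2$, there is a smaller ball on which $F$ is $C^N$ and $\nabla^2F$ has constant rank at most $k$. Any two points of this ball with the same value of $\nabla F$ have the same minimizers.*

*Proof.* As a tame minimum of affine functions, $F$ is concave and is $C^N$ on some ball. The rank of $\nabla^2F$ is constant near any point where it is largest.

If $\lambda$ is a minimizer at $x$, then $L(\cdot,\lambda)$ lies above $F$ and touches it at $x$. It is therefore the tangent plane at $x$, and $\nabla F(x)=a(\lambda)$. The image of $\nabla F$ thus lies in $a(\Lambda)$, whose dimension is at most $k$. By the constant rank theorem, this bounds the rank.

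Finally, parallel tangent planes of a concave function coincide. So if $\nabla F(x')=\nabla F(x)$, then $L(x',\lambda)=F(x')$. ∎

**Lemma A.2.** *Let $F$ be concave and $C^{N+2}$ on an open ball, with $N\geq1$ and $\nabla^2F$ of constant rank. Let $\Phi$ be smooth and constant on the level sets of $\nabla F$. Fix a point $x_0$ of the ball and $\xi\in\ker\nabla^2F(x_0)$. Then, for small $t$:*

1. *each derivative of $\Phi$ of order at most $N$, evaluated at $x_0+t\xi$, agrees with a rational function of $t$ that has only real poles;*
2. *for first derivatives, this rational function is bounded as $t\to\infty$.*

*Proof.* Take $x_0=0$ and let $Z=(\ker\nabla^2F(0))^\perp$. By the constant rank theorem, for each $x$ near $0$ there is a unique small $y(x)\in Z$ with $\nabla F(y(x))=\nabla F(x)$, and the map $y$ is $C^{N+1}$.

The level set of $\nabla F$ through $0$ is a submanifold with tangent space $\ker\nabla^2F(0)$. It is also convex, because it is the set where $F$ meets a tangent plane. It therefore contains $t\xi$ for small $t$, and $y(t\xi)=0$.

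For $y\in Z$, put $\tau(x,y)=F(y)+\langle\nabla F(y),x-y\rangle$. By concavity, $\tau(x,y)\ge F(x)$, with equality at $y=y(x)$. Hence
$$\nabla_y\tau(x,y(x))=0. \tag{7}$$
Since $\tau$ is affine in $x$, all its derivatives at $(t\xi,0)$ are affine in $t$. In particular,
$$\nabla_y^2\tau(t\xi,0)=H_0+tH_1,$$
where $H_0=-\nabla^2F(0)|_Z$ is positive definite and $H_1$ is symmetric.

Differentiating (7) once gives $Dy(t\xi)=(H_0+tH_1)^{-1}H_0\operatorname{proj}_Z$. Differentiating repeatedly shows that each derivative of $y$ of order at most $N$, at $t\xi$, is a polynomial in $t$ and the entries of $(H_0+tH_1)^{-1}$.

These entries are linear combinations of the functions $1/(1+t\sigma_i)$, where the $\sigma_i$ are the eigenvalues of the symmetric matrix $H_0^{-1/2}H_1H_0^{-1/2}$. So they have only real poles and are bounded at infinity. Both claims follow by applying the chain rule to $\Phi(x)=\Phi(y(x))$, since $y(t\xi)=0$ does not depend on $t$. ∎

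**Proof of Theorem 5.1.** Let $n=S-1$, and let $X$ be the $n$-dimensional space of functions on states modulo constants. Choose an environment $p$ in the open set where the learner is exact.

*Step 1: an affine family with constant weights.* Let
$$\mathcal E=\{e\in\mathbb R^{SA}:\ \delta^\top e=w^\top e=0\}.$$
A linear map $E:X\to\mathcal E$ is the same as an $SA\times S$ matrix with $E\mathbf 1=0$ and $\delta^\top E=w^\top E=0$. For small $E$, the matrix $p+E$ is an environment. It has the same $\delta$ as $p$ by uniqueness in (1), and hence the same $\nu$ and $\Psi$. It has the same $w$ by uniqueness in (2), or in the analogue of (1) for $\delta^b$.

On this family the objective is affine in $E$, and the readout is a function of $\lambda$ alone. Apply Lemma A.1 with smoothness $2n+4$, and move $p$ to the center of the resulting ball. The function $\Phi(E)=\nabla J(p+E)$ is constant on the level sets of $\nabla F$. Therefore Lemma A.2 applies, with $N=2n+2$, to every $E$ in
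$$\mathcal N=\ker\nabla^2F(0),\qquad\text{where }\operatorname{codim}\mathcal N\le k.$$

*Step 2: the gradient on this family.* Put $W=\gamma(I-\gamma p\Pi)^{-1}$. Define $\mathsf T:\mathcal E\to X$ and $\mathsf G:\mathcal E\to\mathbb R^d$ by
$$\mathsf Te=\Pi We\ \ (\text{modulo constants}),\qquad \mathsf Ge=\Psi We.$$
From (1), we have $Q^{p+E}=Q^p+WEV^{p+E}$. Applying $\Pi$ and $\Psi$ gives
$$\Phi(E)=\Phi(0)+\mathsf GE\,(I-\mathsf TE)^{-1}V, \tag{8}$$
where $V\in X$ is the class of $V^p$. We have $V\ne0$ because $\Pi r$ is not constant.

Let $\mathcal U\subseteq X\oplus\mathbb R^d$ be the image of $(\mathsf T,\mathsf G)$. In the variable $h=We$, the constraint $\delta^\top e=0$ becomes $\mu^\top\Pi h=0$. Take $h(s,a)=f(s)+\psi(s,a)^\top v$ with $\mu^\top f=0$. Then
$$\Pi h=f,\qquad \Psi h=\mathbb E_\delta[\psi\psi^\top]\,v/(1-\gamma),$$
and $\mathbb E_\delta[\psi\psi^\top]$ is invertible. Hence $\mathcal U=X\oplus\mathbb R^d$ when $w=\delta$. For the other weightings there is one more constraint, so $\mathcal U$ has codimension at most one.

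We will need $\mathsf G\ne0$. This follows from the above if $w=\delta$ or $d\ge2$. If $w=\eta$, the additional constraint is $\nu^\top h=0$. So $\mathsf G=0$ would make a nonzero row of $\Psi$ a linear combination of $\mu^\top\Pi$ and $\nu^\top$. Each row of $\Psi$ sums to zero over the actions of each state, so the state marginal of $\nu$ would equal $\mu$. Since $\mu>0$, this determines $\bar\delta$ uniquely. By (1), $\bar\delta$ is not constant on any open set of environments. We can therefore choose the initial $p$ to avoid this case, and moving $p$ in Step 1 preserves $\bar\delta$.

*Step 3: derivatives along a line.* Fix $E\in\mathcal N$, and write
$$K=\mathsf TE,\qquad C=\mathsf GE,\qquad R_t=(I-tK)^{-1},\qquad Y=\mathsf T(\mathcal E).$$
Take $e\in\mathcal E$ and a linear functional $f$ on $X$, and put $u=\mathsf Te$ and $z=\mathsf Ge$. By (8) and the Sherman–Morrison formula,
$$\Phi(tE+\sigma\,ef)-\Phi(tE)=\frac{\sigma\,(z+tCR_tu)\,f(R_tV)}{1-\sigma f(R_tu)}.$$
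For $j\ge1$, the coefficient of $\sigma^j$ is
$$(z+tCR_tu)\ f(R_tV)\ f(R_tu)^{j-1}. \tag{9}$$
Up to a factor $j!$, this is a derivative of $\Phi$ of order $j$ at $tE$. We draw two conclusions.

**(a) All eigenvalues of $K$ are real.** Suppose that $1/t_0$ is a nonreal eigenvalue. Its eigenvector $y$ lies in the complexification of $Y$, and $R_ty=y/(1-t/t_0)$. So the vectors $e\in\mathcal E$ for which $R_t\mathsf Te$ has no pole at $t_0$ form a proper subspace. So does $\ker\mathsf G$. A real vector space is not the union of two proper subspaces, so we can choose $e$ outside both. In the same way, choose $f$ such that $f(V)\ne0$ and $f(R_tu)$ has a pole at $t_0$.

Some coordinate of $(z+tCR_tu)f(R_tV)$ is nonzero at $t=0$. It is a polynomial of degree at most $2n$ divided by $\det(I-tK)^2$, so it vanishes at $t_0$ to order at most $2n$. For $j=2n+2$, the expression (9) therefore has a pole at $t_0$. This contradicts Lemma A.2(1).

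**(b) If $K=0$, then $C$ vanishes on $Y$.** For $j=1$, the expression (9) equals $(z+tCu)f(V)$. Choose $f$ with $f(V)\ne0$. Lemma A.2(2) then forces $Cu=0$ for every $u\in Y$.

*Step 4: counting.* Let $n'=\dim Y$ and $d'=\dim\mathcal U-n'$. Choose a subspace $\mathcal E'\subseteq\mathcal E$ that $(\mathsf T,\mathsf G)$ maps isomorphically onto $\mathcal U$, and fix an inner product on $X$. Let $\mathcal W$ consist of the maps $E:X\to\mathcal E'$ that vanish on $Y^\perp$ and for which $\mathsf TE|_Y$ is skew-symmetric. The map $\mathsf T:\mathcal E'\to Y$ is onto with a kernel of dimension $d'$, so
$$\dim\mathcal W=\binom{n'}2+n'd'=\kappa(n',d').$$

Let $E\in\mathcal N\cap\mathcal W$. By (a), $K$ is skew-symmetric with real eigenvalues, so $K=0$. By (b), $C=0$, and hence $E=0$. It follows that
$$k\ge\operatorname{codim}\mathcal N\ge\kappa(n',d').$$

If $w=\delta$, then $(n',d')=(n,d)$. Otherwise $(n',d')$ is one of $(n,d)$, $(n,d-1)$ and $(n-1,d)$. The last pair gives the smallest bound, because $\kappa(n,d-1)-\kappa(n-1,d)=d-1\ge0$. ∎

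**Proof of Corollary 5.2.** The weights and the true gradient are rational in $p$, and the MVG is rational in $(p,\widehat p)$. Models with infinite loss can be discarded. The set of environments at which GAMPS is exact is therefore tame. By Theorem 5.1 it has empty interior, so it has measure zero. ∎

### A.4 Proofs of Section 7

In episodic problems the resolvent is a polynomial, and the second part of Lemma A.2 can be iterated.

**Lemma A.3.** *Let $F$ and $\Phi$ be as in Lemma A.2, with $\Phi$ analytic. Suppose that every derivative of $\Phi$ is a polynomial in $t$ along every line $x+t\xi$ with $\xi\in\ker\nabla^2F(x)$. Then, for every such $\xi$, the derivative $D_\xi\Phi$ vanishes identically on the ball.*

*Proof.* Suppose that a derivative $\Phi'$ of $\Phi$ is constant on the level sets of $\nabla F$. Along the lines above, $\nabla\Phi'$ is a polynomial. By Lemma A.2(2) it is bounded at infinity, so it is constant. The level sets are convex and their segments lie on such lines, so $\nabla\Phi'$ is constant on the level sets too.

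By induction, every derivative of $\Phi$ is constant along these lines. Hence all Taylor coefficients of the analytic function $D_\xi\Phi$ vanish at $x$. ∎

**Proof of Theorem 7.1.** For the upper bound, apply Proposition 3.2 with the known successor sets. The class has $2(n-1)$ parameters at $o$, $(n+1)(n-1)$ on $\mathcal S_1$, and $n$ on $\mathcal S_2$. The total is $n^2+3n-3$.

*Lower bound for $\eta$.* For $s\in\mathcal S_1$ and $s'\in\mathcal S_2$, define
$$\big(b(s),\,g(s),\,c(s)\big)=\sum_a\pi_a\,p(s|o,a)\,\big(1,\,\psi_a,\,|\psi_a|\big),$$
$$m(s,a,s')=\pi_a\big(c(s)+b(s)|\psi_a|\big)\,p(s'|s,a),\qquad v(s')=p(\top|s').$$
By (2), up to factors that do not depend on $p$, the weight of $(o,a)$ is $\pi_a|\psi_a|$. The weight of the transition $(s,a,s')$ is $m(s,a,s')$, and the weight of $s'$ is the column sum $\sum_{s,a}m(s,a,s')$.

Starting from an environment in the open set of exactness, hold $b$ and these column sums fixed. The resulting family is relatively open in an affine space with coordinates $\big(p(\cdot|o,\cdot),m,v\big)$. The objective is affine in these coordinates, including its terms at $\top$ and $\bot$. The MVG depends only on the fitted model, because $\delta$ is fixed wherever the score is nonzero. The true gradient is $\gamma^3/(1-\gamma)$ times
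$$\Phi=\sum_{s,a,s'}\frac{g(s)+b(s)\psi_a}{c(s)+b(s)|\psi_a|}\ m(s,a,s')\,v(s').$$

Take $F$ from Lemma A.1 and put $\widetilde F=F-\|c\|^2$. Shrink the ball so that $\nabla^2\widetilde F$ has constant rank. On a segment where $\nabla\widetilde F$ is constant, both concave summands are affine, so $c$ and $\nabla F$ are constant. Thus $\Phi$ is constant on the level sets of $\nabla\widetilde F$. Moreover, the kernel of $\nabla^2\widetilde F$ consists of the directions in $\ker\nabla^2F$ that preserve $c$. All derivatives of $\Phi$ are polynomials along such directions, so Lemma A.3 applies to $\widetilde F$.

Let $\mathcal W$ be the space of directions that change only $m$ and have zero row and column sums. Its dimension is $(nA-1)(n-1)$. If $\xi\in\mathcal W\cap\ker\nabla^2F(x)$, then Lemma A.3 gives
$$\sum_{s,a,s'}\frac{g(s)+b(s)\psi_a}{c(s)+b(s)|\psi_a|}\ \xi(s,a,s')\,v(s')\equiv0. \tag{10}$$

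The scores take at least three distinct nonzero values and have both signs, so the vectors $1,\psi,|\psi|$ are linearly independent. Hence $g$, $c$ and $v$ can be varied independently within the family, subject only to $\sum_sg(s)$ and $\sum_sc(s)$ being fixed. When $c$ changes, the row sums of $m$ can be adjusted without changing its column sums.

Differentiate (10) in $v(s')$, and then in the direction that raises $g(s)$ and lowers $g(\tilde s)$ for some $\tilde s\ne s$. This gives
$$\sum_a\frac{\xi(s,a,s')}{c(s)+b(s)|\psi_a|}=\sum_a\frac{\xi(\tilde s,a,s')}{c(\tilde s)+b(\tilde s)|\psi_a|}.$$
Since $n\ge3$, we can vary $c(s)$ while holding $c(\tilde s)$ fixed. The left side is then a constant rational function of $c(s)$. Its possible poles $-b(s)|\psi_a|$ are distinct, so all the residues $\xi(s,a,s')$ vanish. Thus $\xi=0$, and the size of the learner is at least $\operatorname{rank}\nabla^2F\ge\dim\mathcal W$.

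*Lower bound for $\delta$.* Use $m(s,a,s')=\pi_ab(s)p(s'|s,a)$, and again fix $b$ and the column sums. The denominator in $\Phi$ becomes $b(s)$, so $\Phi$ is a polynomial and Lemma A.3 applies directly to $F$.

Consider directions $\xi(s,a,s')=\pi_a\bar\xi(s,s')$, where $\bar\xi$ has zero row and column sums. They form a space of dimension $(n-1)^2$. If such a direction lies in $\ker\nabla^2F(x)$, the same two differentiations show that $\bar\xi(s,s')/b(s)$ does not depend on $s$. The zero column sums then force $\bar\xi=0$. ∎

**Proof of Proposition 7.2.** Assume $k<n$, since otherwise there is nothing to prove. In this family $\eta=\delta$, and this distribution does not depend on $x$. The objective is therefore affine in $x$. Direct computation gives
$$\nabla J(p_x)=\frac{\gamma^2}{1-\gamma}\cdot\frac{\|x\|_2^2}{8n}.$$

Let $\Sigma$ be the $k$-skeleton of $[-1,1]^n$, that is, the set of points with at least $n-k$ coordinates equal to $\pm1$. It is $(k-1)$-connected and invariant under $x\mapsto-x$. Hence there is an odd continuous map from the $k$-sphere into $\Sigma$ (Matoušek 2003, §5.3). Composing this map with the fit and applying the Borsuk–Ulam theorem gives a point $x\in\Sigma$ such that $x$ and $-x$ have the same minimizer.

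Because the objective is affine, this parameter is also the minimizer at $0$. The learner thus returns the same value at $x$ and at $0$, while the true gradients differ by at least
$$\frac{\gamma^2}{1-\gamma}\cdot\frac{n-k}{8n}.$$
At one of the two points, the error is at least half of this amount. ∎
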